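# A SHORT PROOF OF THE MUSE GUARANTEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the sparse approximation guarantee of Jafarpour, Schapire and Cevher for their Multiplicative Update Selector and Estimator (MUSE). The algorithm, its step size and the constant $1+\sqrt2$ are unchanged. The proof rests on one termwise comparison of exponential series, which both controls the update and accounts for the step size. It uses no min-max theorem, regret bound, relative entropy or Hoeffding lemma. It also closes a factor-of-two gap in the original derivation.

***Index Terms*—** Sparse Approximation, Multiplicative Weights, Compressed Sensing, Dantzig Selector.

## 1. INTRODUCTION

Sparse approximation asks for a vector $\hat\alpha$ with few nonzero entries that explains noisy measurements $f=\Phi\alpha^*+\mu$. Jafarpour, Schapire and Cevher [1] proposed the MUSE for the case in which error is measured in the $\ell_\infty$ norm. Their main theorem [1, Theorem 4.2] states that $T$ iterations give a $T$-sparse vector with error at most $\|\mu\|_\infty+O(1/\sqrt T)$, for every matrix and every noise vector.

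The original proof combines the min-max theorem with a regret bound of Freund and Schapire [2], which is proved through relative entropy. Later extensions [3, 4] keep the combination of regret and min-max. The shortest alternative we know uses the textbook analysis of exponential weights [5, 6]. It needs a second-order estimate such as Hoeffding's lemma, followed by upper and lower estimates of the logarithm that defines the step size $\eta$.

In this paper, one elementary inequality replaces these three estimates. The MUSE prescribes a simple value for $e^\eta-1$, so we bound the remainder of the exponential series in terms of $e^\eta-1$ instead of $\eta^2$. Averaged over the residuals, this bound controls one iteration. Evaluated at the point $1$, it gives all that we need to know about $\eta$. The surrounding argument is the classical unrolling of a multiplicative update, and Section 6 identifies what is borrowed.

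## 2. PRELIMINARIES

We write $[n]\doteq\{1,\dots,n\}$. The simplex $\Delta^n$ consists of the nonnegative vectors in $\mathbb R^n$ whose entries sum to one. A vector is $k$-sparse if at most $k$ of its entries are nonzero. For a matrix, $\|\Phi\|_\infty\doteq\max_{i,j}|\Phi_{ij}|$, so that $\|\Phi\alpha\|_\infty\le\|\Phi\|_\infty\|\alpha\|_1$.

## 3. THE $\ell_\infty$ PROBLEM ON THE SIMPLEX

We recall the setting of [1]. Let $\Phi$ be any $m\times n$ matrix, and let $f=\Phi\alpha^*+\mu$, where $\alpha^*$ is $k$-sparse and normalized so that $\|\alpha^*\|_1\le1$. Define

$$A\doteq\begin{bmatrix}\Phi&-\Phi\\-\Phi&\Phi\end{bmatrix},\qquad y\doteq\begin{bmatrix}f\\-f\end{bmatrix},\qquad \mathcal L_{\max}\doteq\|\Phi\|_\infty+\|f\|_\infty .$$

We assume $\mathcal L_{\max}>0$, since otherwise every vector has zero error.

A point $x\in\Delta^{2n}$ encodes the vector $\alpha$ with entries $\alpha_j=x_j-x_{j+n}$. The entries of $Ax-y$ are those of $\Phi\alpha-f$ and their negatives. Hence

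$$\max_i\,(Ax-y)_i=\|\Phi\alpha-f\|_\infty\le\mathcal L_{\max}\le2\|\Phi\|_\infty+\|\mu\|_\infty. \tag{1}$$

Some $x^*\in\Delta^{2n}$ encodes $\alpha^*$: list the positive and negative parts of $\alpha^*$, and add $(1-\|\alpha^*\|_1)/2$ to coordinates $1$ and $n+1$. Every entry of $Ax^*-y$ is at most $\|\mu\|_\infty$.

## 4. THE MUSE GUARANTEE

Algorithm 1 restates the MUSE. (The normalizing sum is printed in [1] with upper limit $m$. We read it as $2m$; the choice does not affect the output.)

---

**Algorithm 1** The MUSE [1]

**Inputs:** $y$, $A$, an integer $T\ge1$, and $\eta>0$.

1. Let $P^1\in\Delta^{2m}$ be uniform.
2. For $t=1,\dots,T$, choose a vertex $x^t$ that minimizes $\langle P^t,Ax-y\rangle$ over $x\in\Delta^{2n}$, and set
$$z^t\doteq\frac{Ax^t-y}{2\mathcal L_{\max}},\qquad Z_t\doteq\sum_{i=1}^{2m}P_i^te^{\eta z_i^t},\qquad P_i^{t+1}\doteq\frac{P_i^te^{\eta z_i^t}}{Z_t}.$$

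**Output:** $\hat x\doteq\frac1T\sum_tx^t$, and the vector $\hat\alpha$ that it encodes.

---

The idea of the proof is that a large residual in row $i$ would force the probability $P_i^{T+1}$ above one.

**Theorem 4.1** ([1, Theorem 4.2]). *Let $\delta\in(0,1]$, and run the MUSE for $T=k/\delta$ iterations with $\eta=\ln\big(1+\sqrt{2\ln(2m)/T}\big)$. The output $\hat\alpha$ is $\frac k\delta$-sparse, and*

$$\|\Phi\hat\alpha-f\|_\infty\le\|\mu\|_\infty+(1+\sqrt2)\big(2\|\Phi\|_\infty+\|\mu\|_\infty\big)\sqrt{\frac{\delta\ln(2m)}{k}}. \tag{2}$$

*Proof.* Since $\hat x$ is an average of $T$ vertices, $\hat\alpha$ is $T$-sparse. Put $s\doteq\sqrt{\ln(2m)/T}$, so that $2m=e^{Ts^2}$ and $e^\eta-1=\sqrt2\,s$. We may assume $s\le\frac12$, because otherwise (2) follows from (1).

For $|z|\le1$, comparing series term by term gives

$$e^{\eta z}-1-\eta z=\sum_{j\ge2}\frac{\eta^jz^j}{j!}\le\frac{\eta z^2}{2}\sum_{j\ge2}\frac{\eta^{j-1}}{(j-1)!}=\frac{\eta z^2s}{\sqrt2}. \tag{3}$$

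The minimizer $x^t$ does at least as well as $x^*$, so $\langle P^t,z^t\rangle\le\nu\doteq\|\mu\|_\infty/(2\mathcal L_{\max})$. Also $|z_i^t|\le\frac12$ by (1). Averaging (3) at $z=z_i^t$ with weights $P_i^t$ therefore gives

$$Z_t\le1+\eta(\nu+s/4)\le e^{\eta(\nu+s/4)}. \tag{4}$$

Let $\hat z\doteq\frac1T\sum_tz^t=(A\hat x-y)/(2\mathcal L_{\max})$. For every $i\in[2m]$, unrolling the update and using $P_i^{T+1}\le1$ gives

$$e^{\eta T\hat z_i}=2m\,P_i^{T+1}\prod_{t=1}^TZ_t\le e^{Ts^2+\eta T(\nu+s/4)}. \tag{5}$$

At $z=1$, inequality (3) reads $\sqrt2\,s-\eta\le\eta s/\sqrt2$, that is, $2s^2/\eta\le\sqrt2\,s+s^2$. Taking logarithms in (5), we conclude that

$$2(\hat z_i-\nu)\le\frac s2+\frac{2s^2}{\eta}\le\frac s2+\sqrt2\,s+s^2\le(1+\sqrt2)\,s .$$

Multiplying by $\mathcal L_{\max}$, maximizing over $i$ and applying (1) proves (2). □

The proof allows arbitrary tie-breaking and never uses the sparsity of $\alpha^*$. If we keep the value $s/(4\sqrt2)$ that was rounded up to $s/4$ in (4), the same lines give, for every $T\ge1$,

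$$\|\Phi\hat\alpha-f\|_\infty\le\|\mu\|_\infty+\mathcal L_{\max}\Big(\frac{5\sqrt2}{4}\,s+s^2\Big).$$

The leading constant here is about $1.77$, compared with $1+\sqrt2\approx2.41$.

## 5. CONNECTIONS TO THE DANTZIG SELECTOR

For completeness, we check that the signal-domain guarantee of [1] follows with its stated constants. The deduction in this section is that of [1].

Let $B$ be an $m\times n$ matrix with independent entries, each uniform on $\{\pm1/\sqrt m\}$. Fix $\varepsilon\in\mathbb R^m$, and let $b=B\alpha^*+\varepsilon$ and $\kappa\doteq\sqrt{2\ln(2n^2)/m}$. The matrix $B$ is called $(r,0.5)$-RIP if $\frac12\|v\|_2^2\le\|Bv\|_2^2\le\frac32\|v\|_2^2$ for all $r$-sparse $v$.

**Theorem 5.1** ([1, Theorem 5.1]). *Run the MUSE as in Theorem 4.1 on the $n\times n$ matrix $\Phi=B^\top B$ and the vector $f=B^\top b$. Put $s\doteq\sqrt{\delta\ln(2n)/k}$. With probability at least $1-1/n$, if $B$ is $(k+k/\delta,0.5)$-RIP, then*

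$$\|\alpha^*-\hat\alpha\|_2^2\le(8+10s)\,\kappa\|\varepsilon\|_2+20s.$$

*Proof.* Here $\|\Phi\|_\infty\le1$ and $\mu=B^\top\varepsilon$. Hoeffding's inequality [7] states that $\Pr\big(|\sum_i\xi_iv_i|>u\|v\|_2\big)\le2e^{-u^2/2}$ for independent uniform signs $\xi_i$, a fixed vector $v$ and $u>0$. Taking $u=\kappa\sqrt m$ and a union bound over the columns, we get $\|\mu\|_\infty\le\kappa\|\varepsilon\|_2$ with probability at least $1-1/n$.

The vector $d\doteq\alpha^*-\hat\alpha$ is $(k+k/\delta)$-sparse and has $\|d\|_1\le2$. By the RIP, Theorem 4.1 and $1+\sqrt2\le2.5$,

$$\|d\|_2^2\le2\,d^\top\Phi d\le4\|\Phi d\|_\infty\le4\big(\|\Phi\hat\alpha-f\|_\infty+\|\mu\|_\infty\big)\le(8+10s)\|\mu\|_\infty+20s.\qquad\square$$

## 6. CONNECTIONS TO EARLIER PROOFS

We compare bounds on the excess error $E\doteq(\|\Phi\hat\alpha-f\|_\infty-\|\mu\|_\infty)/\mathcal L_{\max}$, with $s$ as in Section 4.

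**The original proof.** Lemma 4.1 of [1] bounds the average regret by $(1+\sqrt2)s$ for a loss that has been divided by $2\mathcal L_{\max}$. Step (e) of Equation (7) there multiplies back by only $\mathcal L_{\max}$. As written, that argument therefore gives $E\le2(1+\sqrt2)s$. The sharper regret bound $\sqrt2\,s+s^2$ of [2] gives $E\le2\sqrt2\,s+2s^2$, which is still too large. Section 4 shows that the stated constant is nevertheless correct.

**The textbook proofs.** Theorem 2.2 of [5], with the comparison to $x^*$, gives $E\le2s^2/\eta+\eta/4$. This is enough for (2), but it requires Hoeffding's lemma and then two estimates of $\eta$. Theorem 2.3 of [6] uses $e^u\le1+u+u^2$ in place of Hoeffding's lemma and gives $E\le2s^2/\eta+\eta/2$. In that case the usual estimates $\sqrt2\,s-s^2\le\eta\le\sqrt2\,s$ do not suffice: at $s=\sqrt2-1$ they allow the value $5s/2$, so a finer estimate is needed. Section 4 shares the skeleton of these proofs. Its saving is that (3) does the work of both the second-order lemma and the estimates of $\eta$.

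Related sparse approximations have been obtained by mirror descent [8] and by the Frank–Wolfe method [9]. Those analyses concern other algorithms and rely on convex duality or smoothness.

**Borrowed ideas.** Bounding one weight by the total weight goes back at least to Littlestone and Warmuth [10]. The product-of-normalizers form (5) is the one Schapire and Singer [11] use for AdaBoost. Comparing a best response with a fixed feasible point, which makes the min-max theorem unnecessary, is standard for packing problems [12, 13, 6]. Inequality (3) weakens the estimate $e^{\eta z}-1-\eta z\le z^2(e^\eta-1-\eta)$ behind Bennett's inequality [14]. That estimate is an identity at $z=1$, whereas the weaker form becomes the classical bound $\ln(1+a)\ge2a/(2+a)$ with $a=e^\eta-1$. Our contribution is to choose this form so that it serves both purposes.

## 7. CONCLUSIONS

We proved the MUSE guarantee, with its original step size and constant, from one series comparison and the inequality $1+u\le e^u$. Relative to [1], this removes the game-theoretic and regret machinery and closes the gap in the constant. Relative to the textbook analysis the gain is more modest: the mechanism is the same, and three analytic estimates become one.
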